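\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{When Is Denoising Score Matching Heteroscedastic?\\ Sharp Results for Arbitrary Order and Smooth Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Denoising Score Matching (DSM) learns the derivatives of a log-density by regression on random targets. Zhang et al.\ (2025) showed that its loss exceeds the score matching loss by the conditional variance of these targets, and concluded that DSM is inherently heteroscedastic. Their identity leaves a question open: \emph{when does this variance really depend on the input, and by how much?} For every smooth noise kernel, every dimension and every score order $k$, we prove that a line segment of data laws with distinct noised endpoints contains at most $2k$ homoscedastic laws. The number $2k$ is optimal for every $k$. We also give an explicit, dimension-free lower bound on the fluctuation of the variance along the segment, whose scale is sharp up to a factor $C^k$. For Gaussian noise we find all exceptions, at any single noise level and with no assumption on the data: Gaussian laws when $k=1$, and only point masses when $k\ge2$. Other noise distributions can have non-Gaussian exceptions.
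\end{abstract}

\section{INTRODUCTION}

Score matching fits a model to the derivatives of a log-density. These derivatives are unknown, so diffusion models are trained by Denoising Score Matching (DSM), which substitutes a random target with the correct conditional mean \citep{vincent}. The same device is available for higher-order scores \citep{meng,lu}. If the variance of the target changes with the input, the regression is heteroscedastic, and a weight that depends only on the noise level can waste data.

\citet{zhang} constructed targets of every order for general smooth noise. Their main theorem writes the DSM loss as the score matching loss plus the average of a conditional variance $v(x_t)$, and they read this term as intrinsic heteroscedasticity. The decomposition, however, holds whether or not $v$ is constant. Sometimes $v$ is constant, for instance at first order with Gaussian data and Gaussian noise. A theorem of intrinsic heteroscedasticity must therefore control the exceptions.

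We prove such a theorem in the setting of Zhang et al. The idea is that $v$ has a pole of order exactly $2k$ at a zero of the noised density. That density has no real zeros, but it acquires zeros when we continue it in a mixing weight or, for Gaussian noise, in the input. Our contributions are:
\begin{itemize}
\item \textbf{A sharp bound on the exceptions.} For any smooth noise, at most $2k$ laws on a segment of data laws are homoscedastic at order $k$. The bound is attained for every $k$ (Theorem~\ref{thm:main}(a),(c)).
\item \textbf{The size of the effect.} On most of the segment, $v$ fluctuates by at least an explicit amount, which is set by the steepness of the boundary between the two components (Theorem~\ref{thm:main}(b)).
\item \textbf{A complete answer for Gaussian noise.} At every order $k\ge2$ and every noise level, every data law other than a point mass is heteroscedastic (Theorem~\ref{thm:gauss}).
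\item \textbf{Consequences for schedules and weights.} At first order, for additive noise and data with finite invertible covariance, only Gaussian data with Gaussian noise keep a constant target covariance along an unbounded schedule (Theorem~\ref{thm:schedule}). Whenever $v$ is nonconstant, the constant weight is strictly suboptimal for some linear model (Lemma~\ref{lem:cost}).
\end{itemize}

\section{PRELIMINARIES}

\paragraph{Smooth noise:}
Fix a noise level. Write $x=x_0$ for the clean sample, with law $P$ on any measurable space, and $y=x_t\in\R^d$ for the noised sample, with conditional density $q(y|x)>0$. Fix an order $k\ge1$ and put $K=\max(k,2)$. We assume throughout that $q$ is $C^K$ in $y$, and that each data law considered satisfies
\begin{equation}\label{eq:adm}
\int \sup_{y\in B}\frac{|\nabla_y^j q(y|x)|^2}{q(y|x)}\,P(dx)<\infty
\qquad\text{for $0\le j\le K$ and all compact $B$.}
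\end{equation}
This permits differentiation under the integral. It makes $p(y)=\int q(y|x)P(dx)$ a positive $C^K$ function, and it makes the variances below finite and continuous. For additive Gaussian, Cauchy, Student $t$, logistic or log-gamma noise the integrand is bounded, so \emph{every} $P$ qualifies.

\paragraph{Denoising targets of arbitrary order:}
Let $s_k=\nabla^k\log p$. The targets of \citet[Theorem 3.3]{zhang} are
\[
h_1=\nabla_y\log q(y|x),\qquad h_k=\nabla_y h_{k-1}+h_{k-1}\otimes(h_1-s_1).
\]
Since $\nabla(q/p)=(q/p)(h_1-s_1)$, the recursion says that $(q/p)h_k=\nabla\big((q/p)h_{k-1}\big)$. Hence
\begin{equation}\label{eq:closed}
h_k=\frac pq\,\nabla^{k-1}\Big(\frac{\nabla q}{p}\Big),\qquad \E[h_k\mid y]=s_k(y).
\end{equation}

\paragraph{The irreducible variance:}
View tensors as vectors, and let $V_k(y)$ be the covariance matrix of $h_k$ given $y$. Let $W$ be a positive semidefinite weight that does not depend on $y$. Write $|T|_W^2=T^\top WT$, and assume that
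\[
\omega:=\min_{|e|=1}|e^{\otimes k}|_W^2>0 .
\]
This covers every positive definite weight, including $\sigma_t^{2k}I$. It also covers the projection onto symmetric tensors, so our results apply to symmetrised targets. The decomposition of \citet[Theorem 3.5]{zhang} is $\mathcal L_{dsm}=\mathcal L_{sm}+\E\,v(y)$, where by \eqref{eq:closed}
\begin{equation}\label{eq:v}
v(y):=\tr[WV_k(y)]=\int\frac pq\,\Big|\nabla^{k-1}\Big(\frac{\nabla q}{p}\Big)\Big|_W^2\,dP-|s_k|_W^2 .
\end{equation}

\begin{definition}
The law $P$ is \emph{homoscedastic} at order $k$ if $v$ is constant on $\R^d$, and \emph{heteroscedastic} otherwise. We measure the effect by $\osc v=\sup v-\inf v$.
\end{definition}

If $v$ is nonconstant then so is $V_k$. Our conclusions of heteroscedasticity therefore hold for the full covariance as well.

\section{ANALYSIS}

We first describe how $v$ changes when two data laws are mixed (Section~\ref{sec:mix}). This leads to the main theorem, which holds for all smooth noise (Section~\ref{sec:main}). We then classify the exceptions for Gaussian noise (Section~\ref{sec:gauss}) and draw the consequence for weighting (Section~\ref{sec:weight}). All proofs are in Appendix~\ref{app}.

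\subsection{The irreducible variance of a mixture}\label{sec:mix}

Let $P_-$ and $P_+$ be data laws whose noised densities $p_-$ and $p_+$ differ. Put
\[
P_\lambda=\frac{1-\lambda}2P_-+\frac{1+\lambda}2P_+\quad(-1\le\lambda\le1),\qquad
u=\frac{p_+-p_-}{p_++p_-},
\]
and let $v_\lambda$ be the function \eqref{eq:v} for $P_\lambda$. In the even mixture, $(1+u)/2$ is the posterior probability of the component $P_+$. The function $u$ takes values in $(-1,1)$. It is nonconstant, because $u\not\equiv0$ and $\int(p_++p_-)u=0$.

\begin{lemma}\label{lem:poly}
For each $y$, the variance $v_\lambda(y)$ is a polynomial of degree at most $2k$ in $\tau=\lambda/(1+\lambda u(y))$. Its coefficient of $\tau^{2k}$ is $-g(y)$, where
\[
g(y)=((k-1)!)^2\,\big|\nabla u(y)^{\otimes k}\big|_W^2 .
\]
\end{lemma}

\begin{remark}
The lower coefficients depend on the details of the kernel. The top coefficient depends on the kernel only through $u$, which is why one argument covers all smooth noise. See Appendix~\ref{app:poly} for the proof.
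\end{remark}

\subsection{Heteroscedasticity under general smooth noise}\label{sec:main}

\begin{theorem}[Intrinsic heteroscedasticity]\label{thm:main}
Fix any dimension, order $k$, smooth kernel and weight $W$ as above, and any segment $(P_\lambda)$ with $p_-\ne p_+$.
\begin{enumerate}
\item[(a)] The law $P_\lambda$ is homoscedastic for at most $2k$ values of $\lambda\in[-1,1]$.
\item[(b)] Let $H=\omega\,((k-1)!)^2\,(\osc u)\,\sup_y|\nabla u(y)|^{2k}\in(0,\infty]$. For every $\varepsilon>0$,
\[
\tfrac12\,\mathrm{Leb}\{\lambda\in[-1,1]:\osc v_\lambda\le\varepsilon\}\le 10\,\Big(\frac{\varepsilon}{H}\Big)^{1/(2k+1)} .
\]
\end{enumerate}
The count in (a) is optimal:
\begin{enumerate}
\item[(c)] For every $k$ and any $2k$ distinct points of $[-1,1]$, there are a smooth kernel with $d=1$ and a segment that is homoscedastic at exactly those points.
\end{enumerate}
\end{theorem}

\begin{remark}
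By (a), homoscedasticity is destroyed by every sufficiently small contamination with a fixed law that has a different noised density. By (b), at least three quarters of any segment has $\osc v_\lambda\ge40^{-(2k+1)}H$. The constants depend on neither the dimension, the noise nor the data. Zhang et al.\ observed in a two-component example that the variance is large near the boundary between the components. Part (b) shows that a steep boundary forces strong heteroscedasticity in general. See Appendix~\ref{app:main} for (a) and (b), and Appendix~\ref{app:sharp} for (c).
\end{remark}

\subsection{All exceptions for Gaussian noise}\label{sec:gauss}

Gaussian data laws may have singular covariance in what follows.

\begin{theorem}\label{thm:gauss}
Let $q(y|x)=\mathcal N(y;x,\Lambda)$ with $\Lambda\succ0$, let $P$ be any probability law on $\R^d$, and let $k\ge1$.
\begin{enumerate}
\item[(a)] The function $v$ agrees with a polynomial on a set of positive Lebesgue measure if and only if $P$ is Gaussian.
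\item[(b)] The law $P$ is homoscedastic if and only if either $k=1$ and $P$ is Gaussian, or $P$ is a point mass. In all other cases every level set of $v$ has measure zero.
\end{enumerate}
\end{theorem}

\begin{remark}
The first-order characterisation is known (Section~\ref{sec:related}); the new content is $k\ge2$. At those orders, ``$v$ is constant'' is a nonlinear differential equation for $\log p$. We show that a complex zero of $p$ would produce a pole of $v$. The leading coefficient of that pole can vanish only if the zero is double and $k^2=2$. See Appendix~\ref{app:gauss} for the proof.
\end{remark}

Non-Gaussian noise can have first-order exceptions of its own (Section~\ref{sec:eval}). For data with finite invertible covariance, they cannot persist along a variance-exploding schedule.

\begin{theorem}\label{thm:schedule}
Let $q(y|x)=\sigma^{-d}f((y-x)/\sigma)$, where $f$ is a positive $C^3$ density and $|\nabla^jf|^2/f$ is bounded for $j=0,1,2$. Let $P$ have a finite, invertible covariance. Then $V_1(y)$ is independent of $y$ for an unbounded set of $\sigma$ if and only if $f$ and $P$ are both Gaussian.
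\end{theorem}

See Appendix~\ref{app:schedule} for the proof.

\subsection{The cost of weighting by noise level alone}\label{sec:weight}

Consider the linear model $s_k+\theta\phi$, where $\phi$ is a bounded, compactly supported tensor field and the true parameter is $\theta=0$. Fit $\theta$ by DSM on independent pairs $(x,y)$ with weight $w(y)W$, where $w>0$ is a bounded scalar function. By the central limit theorem, the asymptotic variance is
\[
\mathcal V(w)=\E\big[w^2\phi^\top WV_kW\phi\big]\big/\big(\E[w|\phi|_W^2]\big)^2 .
\]

\begin{lemma}\label{lem:cost}
If $P$ is heteroscedastic, then
\[
\sup_{\phi,w}\frac{\mathcal V(1)}{\mathcal V(w)}\ \ge\ 1+\frac{(\osc v)^2}{4\,\inf v\,\sup v},
\]
where the right side is read as $\infty$ if $\inf v=0$ or $\sup v=\infty$.
\end{lemma}

\begin{remark}
This is the classical Kantorovich ratio for least squares \citep[see][]{bw}, and we include it to interpret $\osc v$. \citet[Lemma 3.14]{zhang} state a weak inequality between the parameter variances under ideal and approximate weights. Outside the exceptions described above, there is a strict gap for some linear model. See Appendix~\ref{app:cost} for the proof.
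\end{remark}

\section{EVALUATIONS}\label{sec:eval}

We evaluate the results on two examples that can be worked out exactly.

\paragraph{Two modes at arbitrary order:}
Take $d=1$, $W=1$, standard Gaussian noise and $P_\pm=\delta_{\pm a}$ with $a\ge1$. Then $u=\tanh(ay)$ and $H=2((k-1)!)^2a^{2k}$. For $|\lambda|\le\frac12$ the posterior weights are $w_\pm=1/(1+e^{\mp2(ay+b)})$, where $b=\operatorname{artanh}\lambda$ satisfies $|b|\le1$. By \eqref{eq:closed},
\[
h_k(\pm a,y)=\partial_y^{k-1}\big((\pm a-y)w_\pm\big)/w_\pm .
\]
For complex $z$ with $|z-y|\le1/(2a)$, the ratio $w_\pm(y)/w_\pm(z)$ is a convex combination of $1$ and some $e^\zeta$ with $|\zeta|\le1$. Its real part is therefore at least $e^{-1}\cos1>1/6$. Cauchy's estimate gives $|h_k|\le6(k-1)!\,(2a)^{k-1}a(2+|y|)$. Since $w_+w_-\le e^{2-2|y|}$ and $(2+|y|)e^{-|y|}\le2$,
\[
v_\lambda(y)=w_+w_-\big(h_k(a,y)-h_k(-a,y)\big)^2\le72e^2\,4^kH .
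\]
Half of this segment thus has $\osc v_\lambda\le540\cdot4^kH$. So the scale $H$ in Theorem~\ref{thm:main}(b), including the factorial and the power $2k$, is correct up to a factor $C^k$.

\paragraph{A non-Gaussian exception:}
Let $0<c<\alpha$, and take independent $B\sim\mathrm{Beta}(\alpha-c,c)$ and $G\sim\mathrm{Gamma}(\alpha)$. Use the data $x=\log B$ and the additive noise $\log G$. Then $e^y=BG$ and
\[
h_1=\alpha-G=\alpha-e^y-(1-B)G .
\]
By the beta--gamma independence property \citep[see][]{lukacs}, $(1-B)G$ has law $\mathrm{Gamma}(c)$ and is independent of $BG$. Hence $V_1\equiv c$. First-order DSM can therefore be exactly homoscedastic when neither the data nor the noise is Gaussian. Two different values of $c$ give a segment that attains Theorem~\ref{thm:main}(a) for $k=1$ with additive noise.

\section{DISCUSSION AND LIMITATIONS}

\paragraph{Implications for Gaussian diffusion}
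At first order the weight $\sigma_t^2$ equalises the variance within a noise level only for Gaussian data. At higher orders even Gaussian data fail. Unless $P$ is a point mass, $v$ is then an unbounded quadratic (Appendix~\ref{app:gauss}), so the worst-case ratio in Lemma~\ref{lem:cost} is infinite.

\paragraph{Choice of target}
For $k\ge2$ our results concern the targets of Zhang et al.\ and their symmetrisations. Other unbiased targets can behave differently. For example, the centred second-order target of \citet{lu} is homoscedastic when data and noise are Gaussian.

\paragraph{What is not settled}
The kernels in Theorem~\ref{thm:main}(c) are not additive, so a smaller count may hold for additive noise when $k\ge2$. We do not claim that the exponent $1/(2k+1)$ in (b) is optimal. The quantity $\osc v$ is a worst case over inputs, and Lemma~\ref{lem:cost} is a worst case over models. Kernels that are not $C^2$, such as the Laplace kernel, are excluded.

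\section{RELATED WORK}\label{sec:related}

The closest work is \citet{zhang}, whose targets and decomposition are our starting point. They extend \citet{vincent} and the higher-order constructions of \citet{meng} and \citet{lu}. More recently, \citet{raju} identified the first-order loss floor with the Fisher--Rao metric of the posterior. \citet{xu} and \citet{debortoli} study the size of the first-order target variance across noise levels and modify the target to reduce it. \citet{chewi} prove asymptotic efficiency for the diffusion objective with the noise integrated out, which is a different sampling model from that of Lemma~\ref{lem:cost}. Our question is instead whether, and by how much, the variance must change within one noise level.

For Gaussian noise and $k=1$, the variance is a rescaled posterior covariance, and hence a derivative of the posterior mean by the Hatsell--Nolte identity \citep[see][]{dytso}. It is classical that an affine posterior mean forces a Gaussian prior. \citet{alghamdi} extend this to polynomial posterior means in one dimension, and a Liouville argument for a constant Laplacian appears in \citet[Appendix F]{liu}. We know of no earlier classification at higher orders, and of no counterpart of Theorem~\ref{thm:main} at any order. Table~\ref{tab} summarises the comparison.

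Several of our tools are borrowed. Bounding a sublevel set by divided differences at Chebyshev-spaced nodes is a standard device \citep{rogers}. The proof of Theorem~\ref{thm:main}(a) uses elementary forms of Glaeser's inequality and Ekeland's principle. Deducing normality from a zero-free entire transform goes back to \citet{cramer}, and comparing leading terms at a pole is the first step of the Painlev\'e test.

\begin{table}[htb]
\centering
\caption{Homoscedastic data laws at a fixed noise level.}\label{tab}
\begin{tabular}{llll}
\toprule
Noise & Order & Previously & This paper\\
\midrule
Any smooth kernel & any $k$ & loss decomposition & at most $2k$ per segment, sharp\\
Gaussian & $k=1$ & Gaussian laws & recovered\\
Gaussian & $k\ge2$ & loss decomposition & point masses only\\
\bottomrule
\end{tabular}
\end{table}

\section{CONCLUSION}

We asked when the irreducible variance of DSM depends on the input. For general smooth noise it does so at all but $2k$ points of any segment of data laws with distinct noised endpoints. This count is optimal, and the dependence has an explicit size. For Gaussian noise the only exceptions are point masses and, at first order, Gaussian laws. A full list of exceptions for a given heavy-tailed noise, such as Student $t$, remains open.

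\appendix
\section{Proofs of the Theorems and Lemmas}\label{app}

\subsection{Proof of Lemma \ref{lem:poly}}\label{app:poly}

Let $\bar p=(p_++p_-)/2$, so that $P_\lambda$ has noised density $p_\lambda=\bar p\,(1+\lambda u)$. Fix $y$ and put $\eta(z)=u(z)-u(y)$. Then
\[
p_\lambda(z)=(1+\lambda u(y))\,\bar p(z)\,(1+\tau\eta(z)),\qquad
\frac{P_\lambda}{1+\lambda u(y)}=(1-\tau u(y))\frac{P_++P_-}2+\tau\frac{P_+-P_-}2 .
\]
With derivatives taken in $z$ at $z=y$, the first term of \eqref{eq:v} is
\[
\int\frac{\bar p}{q}\,\Big|\nabla^{k-1}\Big(\frac{\nabla q}{\bar p\,(1+\tau\eta)}\Big)\Big|_W^2\ \frac{dP_\lambda}{1+\lambda u(y)} .
\]
Since $\eta(y)=0$, the tensor inside the norm is a polynomial in $\tau$ of degree at most $k-1$. The measure is affine in $\tau$. So this term has degree at most $2k-1$, and its coefficients are finite by \eqref{eq:adm}. For the second term,
\[
\nabla^k\log p_\lambda(y)=\nabla^k\log\bar p(y)+\sum_{j=1}^k\frac{(-1)^{j-1}}j\,\tau^j\,\nabla^k(\eta^j)(y),
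\]
and $\nabla^k(\eta^k)(y)=k!\,\nabla u(y)^{\otimes k}$. The squared norm therefore has degree at most $2k$, and its coefficient of $\tau^{2k}$ is $g(y)$. \qed

\subsection{Proof of Theorem \ref{thm:main}(a) and (b)}\label{app:main}

For distinct nodes $\lambda_0,\dots,\lambda_n\in[-1,1]$, put
\[
\alpha_i=\prod_{j\ne i}(\lambda_i-\lambda_j)^{-1},\qquad \Pi(z)=\prod_i(1+\lambda_iz).
\]
The divided difference $f\mapsto\sum_i\alpha_if(\lambda_i)$ annihilates polynomials of degree below $n$. It sends $1/(1+\lambda z)$ to $(-z)^n/\Pi(z)$. Dividing $\lambda^n$ by $1+\lambda z$ leaves the remainder $(-1/z)^n$, so
\begin{equation}\label{eq:dd}
\sum_i\alpha_i\frac{\lambda_i^n}{1+\lambda_iz}=\frac1{\Pi(z)}\qquad(|z|<1),
\end{equation}
where $z=0$ follows by continuity. Lemma~\ref{lem:poly} gives, at each $y$,
\begin{equation}\label{eq:split}
(1+\lambda u)^{2k-1}v_\lambda=(\text{a polynomial in $\lambda$ of degree}\le2k-1)-\frac{g\,\lambda^{2k}}{1+\lambda u}.
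\end{equation}
Write $a=\inf u$ and $b=\sup u$, so that $a<b$.

\paragraph{Part (a).}
Suppose that $v_{\lambda_i}\equiv c_i$ at $2k+1$ distinct nodes. Apply \eqref{eq:dd} with $n=2k$ to \eqref{eq:split}. This gives
\begin{equation}\label{eq:eik}
g(y)=\Pi(u(y))\,R(u(y)),\qquad R(z)=-\sum_i\alpha_ic_i(1+\lambda_iz)^{2k-1}.
\end{equation}
The function $g$ lies between two positive multiples of $|\nabla u|^{2k}$. Since $u$ is nonconstant, $R\not\equiv0$. We claim that $R$ vanishes to order at least $k$ at $b$. Let $m\ge0$ be the order of vanishing of $\Pi R$ at $b$. By \eqref{eq:eik} there is $c>0$ such that
\begin{equation}\label{eq:low}
|\nabla u|\ge c\,(b-u)^{m/(2k)}\quad\text{wherever $b-u$ is positive and small enough.}
\end{equation}

\emph{Case 1: the supremum is attained.} Then $|b|<1$, so $\Pi(b)\neq0$. Choose a boundary point $y_*$ of the closed set $\{u=b\}$. We have $\nabla u(y_*)=0$, and the Hessian of $u$ is bounded near $y_*$ by some $C>0$. For $y$ close to $y_*$, Taylor's formula gives
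\[
b\ge u\big(y+\nabla u(y)/C\big)\ge u(y)+|\nabla u(y)|^2/(2C).
\]
There are points with $u<b$ arbitrarily close to $y_*$. Comparing with \eqref{eq:low} along these points gives $m\ge k$, which proves the claim.

\emph{Case 2: the supremum is not attained.} Suppose that $m<2k$. Then $\psi=(b-u)^{1-m/(2k)}$ is a positive $C^1$ function with infimum $0$. By \eqref{eq:low} there are $y_0$ and $c'>0$ such that $|\nabla\psi|\ge c'$ on $\{\psi\le\psi(y_0)\}$. The function $\psi(y)+\frac{c'}2\sqrt{1+|y-y_0|^2}$ attains its minimum. At a minimiser, $\psi\le\psi(y_0)$ and $|\nabla\psi|\le c'/2$, a contradiction. Hence $m\ge2k$. The roots of $\Pi$ are simple, so $R$ vanishes at $b$ to order at least $2k-1\ge k$.

The same argument applies at $a$. So the nonzero polynomial $R$ has at least $2k$ roots, counted with multiplicity, while its degree is at most $2k-1$. This contradiction proves (a).

\paragraph{Part (b).}
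The set $E=\{\lambda:\osc v_\lambda\le\varepsilon\}$ is closed, because $v_\lambda(y)$ is continuous in $\lambda$ for each $y$. Let its measure be $2\mu$, and assume $\mu>0$. Put $n=2k+1$ and $z_i=\cos(i\pi/n)$ for $0\le i\le n$.

The map $\lambda\mapsto\mathrm{Leb}(E\cap[-1,\lambda])$ is $1$-Lipschitz and takes $E$ onto $[0,2\mu]$. Choose $\lambda_i\in E$ with image $\mu(1+z_i)$. Then $|\lambda_i-\lambda_j|\ge\mu|z_i-z_j|$, and so
\[
A:=\sum_i|\alpha_i|\le\mu^{-n}\sum_i\prod_{j\ne i}|z_i-z_j|^{-1}=\mu^{-n}\,4^k .
\]
The last sum is the divided difference of the Chebyshev polynomial $T_n$ at the points $z_i$, which equals its leading coefficient $2^{n-1}=4^k$.

Choose constants $c_i$ with $|v_{\lambda_i}-c_i|\le\varepsilon/2$ on $\R^d$, and put $F(z)=\sum_i\alpha_ic_i(1+\lambda_iz)^{2k}$. By Lemma~\ref{lem:poly}, $(1+\lambda u)^{2k}v_\lambda$ is a polynomial in $\lambda$ of degree below $n$. Its divided difference vanishes, so $|F(u(y))|\le4^kA\varepsilon/2$ for all $y$. By continuity this bound on $|F|$ holds on $[a,b]$.

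Markov's inequality states that $\max|F'|\le2r^2\max|F|/(b-a)$ on $[a,b]$ for a polynomial of degree at most $r$. With $r=2k$ we get
\[
|F'|\le\frac{4k^2\,4^kA\varepsilon}{b-a}\quad\text{on }[a,b].
\]
Now multiply \eqref{eq:split} by $\lambda$ and apply \eqref{eq:dd}. Using $b-a\le2$,
\[
\frac{g}{\Pi(u)}=-\sum_i\alpha_i\lambda_i(1+\lambda_iu)^{2k-1}v_{\lambda_i}
\le\frac{|F'(u)|}{2k}+\frac{4^kA\varepsilon}4
\le\frac{(2k+\frac12)\,4^kA\varepsilon}{b-a}.
\]
Finally, $\Pi(u)\le4^{k+1}$ and $g\ge\omega((k-1)!)^2|\nabla u|^{2k}$. Taking the supremum over $y$ gives
\[
H\le(8k+2)\,64^k\mu^{-(2k+1)}\varepsilon\le(10/\mu)^{2k+1}\varepsilon ,
\]
which is (b). \qed

\subsection{Proof of Theorem \ref{thm:main}(c)}\label{app:sharp}

We design the posterior first and obtain the kernel from it by Bayes' rule. Let $\pi(x|y)$ be a family of positive probability densities in $x$, smooth in $y\in\R$. Its Bhattacharyya matrix is
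\[
\Gamma_{jl}(y)=\int\frac{\partial_y^j\pi\ \partial_y^l\pi}{\pi}\,dx,\qquad1\le j,l\le k .
\]
Call the family \emph{regular} if $\int\sup_{y\in B}(\partial_y^j\pi)^2/\pi\,dx<\infty$ for $0\le j\le K$ and all compact $B$. Put $r=2K+2$, and let $\mathrm{Sym}_k$ be the space of symmetric $k\times k$ matrices.

\begin{lemma}\label{lem:real}
There are a constant matrix $\Gamma^*$ and $\delta>0$ with the following property. For every smooth $D:\R\to\mathrm{Sym}_k$ with $\|D\|_{C^r}\le\delta$, the function $\Gamma^*+D$ is the Bhattacharyya matrix of a regular family.
\end{lemma}

\begin{proof}
\emph{Step 1: a basis.} Let $\mathcal F$ consist of the smooth positive functions on $\R$ that equal a multiple of the standard Gaussian density outside a compact set. For $f\in\mathcal F$, let $\Phi_f=\big(f,(f^{(j)}f^{(l)}/f)_{jl}\big)$. This is a Schwartz function with values in $\R\oplus\mathrm{Sym}_k$. We claim that the integrals $\int\Phi_f$ span this space.

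Suppose that $(c_0,c)$ is orthogonal to all of them. Taking the first variation in $f$ gives
\[
c_0+2\sum_{j,l}(-1)^jc_{jl}\Big(\frac{f^{(l)}}f\Big)^{(j)}-\sum_{j,l}c_{jl}\frac{f^{(j)}f^{(l)}}{f^2}=0 .
\]
The values $f>0,f',\dots,f^{(2k)}$ at a point can be prescribed freely, so this is an identity of polynomials in $1/f,f',\dots,f^{(2k)}$. If $c\ne0$, let $j$ index its last nonzero row. The coefficient of $f^{-j-1}$ is $2\,j!\,(f')^j\sum_lc_{jl}f^{(l)}$ when $j\ge2$, and $c_{11}(f')^2$ when $j=1$. Neither is the zero polynomial. So $c=0$, and then $c_0=0$, which proves the claim.

Choose probability densities $f_1,\dots,f_N\in\mathcal F$ whose integrals $\int\Phi_{f_n}$ form a basis. Write the average of these integrals as $(1,\Gamma^0)$.

\emph{Step 2: band-limited perturbations.} The square matrix with columns $\widehat{\Phi_{f_n}}(\xi)$ is smooth, and it is invertible on some interval $|\xi|\le2\xi_0$. Multiply its inverse by a smooth even cutoff that is supported there and equals $1$ near $[-\xi_0,\xi_0]$. The result is the Fourier transform of a real Schwartz kernel.

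Let $D$ be bounded, with spectrum in $[-\xi_0,\xi_0]$. Convolving this kernel with $(0,D)$ gives functions $g_n$ such that
\[
\sum_ng_n*\Phi_{f_n}=(0,D),\qquad\|g_n\|_\infty\le C\|D\|_\infty .
\]
If $\|D\|_\infty\le1/(2CN)$, then $\pi(n,z|y)=(1/N+g_n(z))f_n(y-z)$ is a positive probability density in $(n,z)$. Its Bhattacharyya matrix is $\Gamma^0+D(y)$.

\emph{Step 3: general perturbations.} The Littlewood--Paley decomposition writes $D=\sum_{m\ge0}D_m$, where $D_m$ has spectrum in $[-2^m\xi_0,2^m\xi_0]$ and $\|D_m\|_\infty\le C'2^{-rm}\|D\|_{C^r}$. Put $\gamma_m=(1-2^{-r})2^{-rm}$. If $\delta$ is small, Step 2 applies for every $m$ to the perturbation with entries
\[
\gamma_m^{-1}2^{-m(j+l)}(D_m)_{jl}(2^{-m}y),
\]
and yields a family $\pi_m$. The family $\pi(m,n,z|y)=\gamma_m\pi_m(n,z|2^my)$ then has matrix $\Gamma^*+D$, where $\Gamma^*_{jl}=\Gamma^0_{jl}\sum_m\gamma_m2^{m(j+l)}$. It is regular, because level $m$ contributes $O(\gamma_m2^{(2K+1)m})=O(2^{-m})$ to each of the defining integrals.
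\end{proof}

\paragraph{The segment.}
Take $W=1$, $u=\tanh y$ and $p_\pm=\frac12(1\pm u)\operatorname{sech}^2y$. Let $\pi_+$ and $\pi_-$ be regular families on disjoint spaces, with matrices $\Gamma^\pm$ to be chosen. The joint densities $p_\pm(y)\pi_\pm(x|y)$ define data laws $P_\pm$ and, on the union of the two spaces, one positive smooth kernel $q(y|x)$. Regularity gives \eqref{eq:adm}.

Under $P_\lambda$ the posterior density is $w_\pm\pi_\pm$, where
\[
w_\pm=\frac{1\pm z}2,\qquad z=z_\lambda(y)=\frac{\lambda+u}{1+\lambda u},\qquad z'=1-z^2 .
\]
Also $h_1=\pi_\pm'/\pi_\pm\pm1-3u$ and $s_1=z-3u$. Below, ``polynomial'' means a polynomial in $z$ whose coefficients are smooth functions of $y$ that do not depend on $\lambda$ and are bounded together with all their derivatives.

We have $w_\pm'=(\pm1-z)w_\pm$. By induction, $w_\pm^{(n)}$ is $w_\pm$ times a polynomial with leading term $(-1)^nn!\,z^n$. By \eqref{eq:closed} and Leibniz's rule,
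\[
h_k=\frac{\partial_y^{k-1}(w_\pm\pi_\pm h_1)}{w_\pm\pi_\pm}=\sum_{j=0}^ka_j^\pm\,\frac{\pi_\pm^{(j)}}{\pi_\pm}
\]
for certain polynomials $a_j^\pm$. Here $a_k^\pm=1$ and $\deg a_0^\pm\le k-1$. For $j\ge1$ the leading term of $a_j^\pm$ is $\frac{(k-1)!}{(j-1)!}(-z)^{k-j}$, for both signs. Since $\int\pi_\pm^{(j)}dx=0$ for $j\ge1$,
\begin{equation}\label{eq:vz}
v_\lambda=\sum_\pm w_\pm\Big[(a_0^\pm)^2+\sum_{j,l\ge1}\Gamma_{jl}^\pm a_j^\pm a_l^\pm\Big]-\big(\partial_y^{k-1}(z-3u)\big)^2 .
\end{equation}

\paragraph{Choosing the matrices.}
Let $\lambda_1,\dots,\lambda_{2k}$ be the prescribed points. For large $L$ we set $\Gamma^\pm_{jl}=L^{j+l}\Gamma^*_{jl}+D^\pm_{jl}(y)$. We will choose $D^\pm$ so that \eqref{eq:vz} equals the polynomial
\begin{equation}\label{eq:target}
L^{2k}\Gamma^*_{kk}-((k-1)!)^2\prod_{i=1}^{2k}\big(z-z_{\lambda_i}(y)\big).
\end{equation}
All $O(\cdot)$ bounds below are in the $C^r$ norm, as $L\to\infty$.

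Start with $D^\pm=0$ and consider the difference of \eqref{eq:target} and \eqref{eq:vz}. The terms in $z^{2k}$ cancel, and so do the terms $L^{2k}\Gamma_{kk}^*$. The polynomial $\sum_\pm w_\pm a_j^\pm a_l^\pm$ has degree at most $2k-j-l$, because its two leading terms cancel. So the coefficient of $z^m$ in the difference is $O(L^{2k-m})$ for $1\le m\le2k-1$, and $O(L^{2k-1})$ for $m=0$.

For $m=2k-1,\dots,1$ in turn, pick $j,l\in\{1,\dots,k\}$ with $j+l=2k+1-m$. The polynomial $w_+a_j^+a_l^+$ has degree $m$ and a nonzero constant leading coefficient. We can therefore remove the $z^m$ term by a choice of $D^+_{jl}=D^+_{lj}=O(L^{2k-m})$. This preserves the bounds on the lower coefficients. Finally, remove the $z^0$ term by adding the same $O(L^{2k-1})$ function to $D^+_{kk}$ and $D^-_{kk}$, which is possible because $w_++w_-=1$.

We now have $D^\pm_{jl}=O(L^{j+l-1})$ for all $j,l$. For large $L$, Lemma~\ref{lem:real} applies to the perturbations $L^{-j-l}D^\pm_{jl}(y/L)$. Replacing $y$ by $Ly$ in the resulting families gives regular families with the matrices $\Gamma^\pm$. By \eqref{eq:target}, each $v_{\lambda_i}$ is constant. By part (a), no other $v_\lambda$ is. \qed

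\subsection{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}

Multiplying $x$ and $y$ by $\Lambda^{-1/2}$ replaces $W$ by another weight with $\omega>0$, so we may assume $\Lambda=I$. Put
\[
\nu(dx)=e^{-|x|^2/2}P(dx),\qquad M(y)=\int e^{x\cdot y}\,\nu(dx).
\]
Dot products and transposes of complex vectors are bilinear. The function $M$ is entire on $\C^d$ and positive on $\R^d$, and $|M(y)|\le e^{|y|^2/2}$. For real $y$, the posterior is $e^{x\cdot y}\nu(dx)/M(y)$ and $s_1=\nabla M/M-y$.

\paragraph{Step 1: continuation of the variance.}
By \eqref{eq:closed},
\begin{equation}\label{eq:gen}
h_k=\nabla_a^{k-1}\Big[(x-y-a)\,e^{x\cdot a}\frac{M(y)}{M(y+a)}\Big]_{a=0}.
\end{equation}
Therefore $V_k(y)=\nabla_a^{k-1}\nabla_b^{k-1}\Psi(y,a,b)|_{a=b=0}$, where
\[
\Psi=\frac{M(y)}{M(y+a)M(y+b)}\int(x-y-a)(x-y-b)^\top e^{x\cdot(y+a+b)}\nu(dx)-s_1(y+a)s_1(y+b)^\top .
\]
The integral equals $\nabla^2M(y+a+b)$ plus polynomial multiples of $\nabla M$ and $M$ at the same point. So $v$ is an entire function divided by a power of $M$.

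Suppose that $v$ equals a polynomial on a subset of $\R^d$ of positive measure. An entire function that vanishes on such a set is zero. Hence $v$ equals that polynomial on $\C^d\setminus Z$, where $Z=\{M=0\}$. We show that $Z$ is empty.

\paragraph{Step 2: choice of a zero.}
Suppose $Z\ne\emptyset$. Since $\omega>0$, compactness gives $\eta>0$ such that
\begin{equation}\label{eq:noniso}
(n^{\otimes k})^\top Wn^{\otimes k}\ne0\quad\text{whenever $n=r-ie$ with $r,e\in\R^d$, $|e|=1$, $|r|\le\eta$.}
\end{equation}
The function $\rho(y)=|\im y|+\eta\sqrt{1+|\re y|^2}$ attains its minimum over $Z$ at some $y_*$, and $\im y_*\ne0$. Its differential at $y_*$ is $z\mapsto\re(n\cdot z)$ for some $n$ as in \eqref{eq:noniso}.

Let $Q$ be the lowest nonzero homogeneous term of the Taylor series of $M$ at $y_*$, and let $m\ge1$ be its degree. As $\varepsilon\downarrow0$, we have $\varepsilon^{-m}M(y_*+\varepsilon z)\to Q(z)$ locally uniformly, together with all derivatives. On any closed ball inside $\{\re(n\cdot z)<0\}$, we have $\rho(y_*+\varepsilon z)<\rho(y_*)$ for small $\varepsilon$, so the rescaled functions have no zeros there. By Hurwitz's theorem, $Q$ has no zeros in this half-space. By homogeneity, it has none where $n\cdot z\ne0$. A zero-free polynomial on the complex hyperplane $\{n\cdot z=1\}$ is constant. Hence $Q(z)=C(n\cdot z)^m$ with $C\ne0$.

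\paragraph{Step 3: the pole does not cancel.}
Fix $z$ with $n\cdot z=1$, and write $\alpha=n\cdot a$ and $\beta=n\cdot b$. Uniformly for $(a,b)$ in a complex neighbourhood of $0$,
\[
\varepsilon^2\Psi(y_*+\varepsilon z,\varepsilon a,\varepsilon b)\to
\Big[m(m-1)\frac{(1+\alpha+\beta)^{m-2}}{(1+\alpha)^m(1+\beta)^m}-\frac{m^2}{(1+\alpha)(1+\beta)}\Big]nn^\top .
\]
These functions are holomorphic in $(a,b)$, so their derivatives converge too. Hence
\[
\varepsilon^{2k}v(y_*+\varepsilon z)\to((k-1)!)^2\;m\big[(m-1)N-m\big]\;(n^{\otimes k})^\top Wn^{\otimes k},
\]
where $N$ is the coefficient of $(\alpha\beta)^{k-1}$ in $(1+\alpha+\beta)^{m-2}(1+\alpha)^{-m}(1+\beta)^{-m}$.

The number $N$ is an integer. The equation $(m-1)N=m$ therefore forces $m=2$ and $N=2$. But for $m=2$ the series is $(1+\alpha)^{-2}(1+\beta)^{-2}$, so $N=k^2\ne2$. By \eqref{eq:noniso} the limit is nonzero. Thus $v$ is unbounded near $y_*$, which is impossible for a polynomial. So $Z=\emptyset$.

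\paragraph{Step 4: the data are Gaussian.}
Now $\log M$ is entire and its real part is at most $|y|^2/2$. By the Borel--Carath\'eodory inequality on complex lines through $0$, it is a polynomial of degree at most two. So $\nu$ is a multiple of a Gaussian law. On the affine support of $\nu$, the probability law $P=e^{|x|^2/2}\nu$ has a quadratic log-density. Hence $P$ is Gaussian.

\paragraph{Step 5: the variance for Gaussian data.}
Let $P=\mathcal N(\mu,\Sigma)$. The residual $\delta=x-\E[x|y]$ is independent of $y$, with law $\mathcal N(0,S)$ where $S=\Sigma(I+\Sigma)^{-1}$. Also $x-y=\delta+s_1(y)$, and $s_1$ is an affine bijection of $\R^d$. By \eqref{eq:gen},
\[
h_k=s_1(y)\otimes A(\delta)+B(\delta),\qquad A(\delta)=\nabla_a^{k-1}e^{\delta\cdot a-a^\top Sa/2}\big|_{a=0},
\]
for a polynomial $B$ that does not depend on $y$. So $v$ is a polynomial of degree at most two, which completes (a). If $k=1$ then $V_1=S$ is constant. If $P$ is a point mass then $V_k=0$.

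Let $k\ge2$ and $S\ne0$. Then $\E A=0$, so the quadratic part of $v$, as a function of $s_1$, is $\E|s_1\otimes A|_W^2$. Take a unit eigenvector $e$ of $S$ with eigenvalue $\kappa>0$. Exponential tilting gives
\[
\E\big[(e\cdot\delta)^{k-1}A(\delta)\big]=\nabla_a^{k-1}\E\big[(e\cdot(\delta+Sa))^{k-1}\big]=(k-1)!\,\kappa^{k-1}e^{\otimes(k-1)} .
\]
If $\E|e\otimes A|_W^2$ were zero, then $W(e\otimes A)=0$ almost surely. The display would give $We^{\otimes k}=0$, contrary to $\omega>0$. So $v$ is a nonconstant quadratic, and its level sets have measure zero. Together with (a), this proves (b). \qed

\subsection{Proof of Theorem \ref{thm:schedule}}\label{app:schedule}

If $f$ and $P$ are Gaussian, $V_1$ is constant by Step 5 above. For the converse, let $\Sigma$ be the covariance of $P$. Put $\rho=\nabla\log f$, $\varepsilon=1/\sigma$ and $D=\rho(z-\varepsilon x)-\rho(z-\varepsilon x')$. Then
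\[
\sigma^4V_1(\sigma z)=\frac{\iint\varepsilon^{-2}DD^\top f(z-\varepsilon x)f(z-\varepsilon x')\,P(dx)P(dx')}{2\big(\int f(z-\varepsilon x)P(dx)\big)^2}.
\]
For fixed $z$, the integrand in the numerator is $O(|x|^2+|x'|^2)$, uniformly in $\varepsilon$. When $\varepsilon|x|$ and $\varepsilon|x'|$ are at most $1$, this holds because $\rho$ is locally Lipschitz. Otherwise it holds because $f$ and $f|\rho|^2$ are bounded and $\varepsilon^{-2}\le|x|^2+|x'|^2$. By dominated convergence, $\sigma^4V_1(\sigma z)\to S(z)\Sigma S(z)$, where $S=\nabla^2\log f$. So $S\Sigma S$ is constant.

The tensor $T_{lij}=((\partial_lS)\Sigma S)_{ij}$ is symmetric in $(l,i)$. Since $\partial_l(S\Sigma S)=0$, it is antisymmetric in $(i,j)$. A tensor with both properties is zero. The space $N=\ker S(z)=\ker(S\Sigma S)$ does not depend on $z$. Thus $\partial_lS$ vanishes on $N$, and it vanishes on $\Sigma N^\perp$ because $T=0$. These two spaces are complementary, since $\Sigma\succ0$. So $S$ is constant and $f$ is Gaussian. After a translation of $y$, Theorem~\ref{thm:gauss} shows that $P$ is Gaussian. \qed

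\subsection{Proof of Lemma \ref{lem:cost}}\label{app:cost}

Choose $y_1,y_2$ with $0<v(y_1)<v(y_2)$, and put $t=v(y_1)/v(y_2)$. Let $(b_j)$ be a $W$-orthonormal basis of the range of $W$. Then $v=\sum_jr_j$, where $r_j=b_j^\top WV_kWb_j\ge0$. Some $j$ has $r_j(y_2)>0$ and $r_j(y_1)\le t\,r_j(y_2)$. By continuity we may move $y_1$ towards $y_2$ until equality holds.

Let $B_1$ and $B_2$ be small disjoint balls around the two points. On $B_i$ take $\phi=b_j/\sqrt{\Pr(y\in B_i)}$ and $w=1/r_j(y_i)$. Elsewhere take $\phi=0$ and $w=1$. As the balls shrink,
\[
\mathcal V(1)\to\frac{r_j(y_1)+r_j(y_2)}4,\qquad
\mathcal V(w)\to\frac{r_j(y_1)\,r_j(y_2)}{r_j(y_1)+r_j(y_2)} .
\]
The ratio of these limits is $1+(1-t)^2/(4t)$. Since $v$ is continuous, $t$ can be taken arbitrarily close to $\inf v/\sup v$. \qed

\end{document}
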